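\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Objective Improvement Beyond Monotone Decision Problems, at the Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng showed that in monotone decision problems, shrinking a set of data-generating processes without excluding the truth never lowers the true expected payoff of the maxmin decision. This paper removes the monotonicity requirement by modifying the decision rule, and determines what the modification must cost. Every problem with $m$ acts, or with acts spanning $d$ dimensions, has a randomized rule that depends only on the current set, agrees with maxmin if the problem is monotone, and is never hurt by a truth-accommodating refinement. Its regret is $O(\sqrt{\min\{d,\log m\}})$ times the payoff width of the set, and this order is optimal. For deterministic rules the optimal order is $m$. It is attained by maxmin applied to a suitably enlarged set.
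\end{abstract}

\section{Introduction}

A decision-maker (DM) who cannot identify the data-generating process (DGP) may still use data to eliminate some candidates. Suppose she never eliminates the true one. She would then like each elimination to help her, in the sense of weakly raising her expected payoff under the true DGP. Whether it does depends on how she turns a set of DGPs into a decision.

\citet{cheng26} studies this question for the maxmin criterion of \citet{gs}. The main result there, Theorem 2, concerns \emph{monotone} decision problems, whose acts are nonnegative affine transformations of one act. A revision improves decisions throughout that class if and only if it shrinks the set and accommodates the truth. The guarantee applies to any two nested sets. It therefore ranks a better informed DM above a less informed one, and both above a DM who ignores the data. Theorems 3 and 4 of that paper show that maxmin has no such guarantee in general problems.

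This paper asks whether another way of deciding has the guarantee in general problems while still making good use of the data. An example shows the difficulty.

\begin{example}[Introductory Example]
A user likes a film with probability $p\in[0.1,0.9]$. A platform has three campaigns, with expected payoffs $0.2$ (neutral), $p$ (promote), and $1-p$ (replace). Without data, maxmin selects the neutral campaign. One analyst learns that $p\in[0.3,0.6]$, and maxmin tells her to replace the film. A second analyst learns more, namely that $p\in[0.45,0.6]$, and maxmin tells him to promote it. If $p=0.45$, both inferences are correct. Yet the first analyst earns $0.55$ and the second earns $0.45$.
\end{example}

The obvious remedies fall short. Maximizing the worst-case gain over the no-data decision, as in \citet{petrik}, leads to exactly the same choices in the example. Switching only to acts that dominate the current act protects one DM along her own history, but does not rank DMs with different histories. Never reacting to data gives a weak guarantee at the price of learning nothing.

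I therefore look for a rule that depends only on the current set, has the guarantee for \emph{every} nested pair of sets, and has small regret. Regret is measured against the \emph{width} of the set, the largest variation over the set in the payoff difference between two acts. The regret of maxmin is at most the width.

Theorem \ref{thm:main} constructs such a rule for every problem of finite \emph{rank}, meaning that the acts lie in a finite-dimensional space. This class contains all finite problems, all problems with a finite horizon, and all monotone problems. On the last of these the rule is maxmin, so the theorem contains Cheng's. Theorem \ref{thm:lower} shows that the rule's regret has the best possible order. Theorem \ref{thm:det} settles the same question without randomization. The table gives the resulting worst-case ratios of regret to width.

\begin{center}
\begin{tabular}{lll}
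Rule & Guarantee holds in & Regret/width\\ \hline
Maxmin \citep{cheng26} & monotone problems & at most $1$\\
Best randomized & all problems of rank $\le d$ & between $\sqrt d/20$ and $12\sqrt d$\\
Best randomized & all problems with $\le m$ acts & $\Theta(\sqrt{\log m})$\\
Best deterministic & all problems with $\le m$ acts & between $m/2$ and $m-1$
\end{tabular}
\end{center}

The deterministic rule remains a maxmin rule. The DM only enlarges her revised set first, in a way that depends on the problem.

\begin{example}[Introductory Example Continued]
List the campaigns as neutral, replace, promote. Choose the last campaign that beats all earlier ones throughout the revised set. Both analysts now replace the film, the second acting as if his set were $[0.3,0.6]$. A third analyst who establishes that $p>1/2$ promotes it.
\end{example}

\textbf{Outline.} Section \ref{sec:env} sets up the model and Section \ref{sec:results} states the results. Section \ref{sec:app} applies them to bounded payoffs and to accumulating data. Section \ref{sec:lit} discusses earlier work. The Appendix contains the proofs.

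\section{The Decision Environment}\label{sec:env}

The environment is that of \citet{cheng26}. A sequence of experiments has outcomes in a finite set $S$. A DGP is a product measure on $S^\infty$ whose marginals may differ. The true DGP $P^*$ belongs to a known initial set $\mathcal P$. The DM observes $N$ experiments and then chooses an \emph{act}, a bounded measurable function $f$ of the remaining outcomes. Write $W(f,P)=\int f\,dP$, identifying a DGP with its marginal on the future.

Give measures the weakest topology that makes every $W(f,\cdot)$ continuous. Let $\X$ be the closed convex hull of the future marginals of $\mathcal P$, which is assumed compact. A \emph{belief set} is a nonempty closed convex set $\Q\subseteq\X$. A data-revised subset of $\mathcal P$ is represented by the belief set it generates. It is a \emph{truth-accommodating refinement} if $P^*\in\Q\ne\X$.

A \emph{decision problem} $D$ is a nonempty set of acts that is compact in the supremum norm. Its \emph{rank} $d(D)$ is the dimension of its affine hull.\footnote{For problems of finite rank, compactness in the supremum norm is equivalent to compactness in the product topology, which Cheng uses.} With natural logarithms, put
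\[
k(D)=\max\bigl\{1,\ \min\{d(D),\log|D|\}\bigr\}.
\]
The problem is \emph{monotone} if there is an act $g$ such that each $f\in D$ equals $\lambda_fg+c_f$ with $\lambda_f\ge0$ and $c_f\in\R$. Monotone problems have rank at most two.

Fix a maximizer $f_0$ of $\min_{P\in\X}W(f,P)$ over $D$ and call it the \emph{benchmark}. The \emph{maxmin decision} $c(D,\Q)$ maximizes $\min_{P\in\Q}W(f,P)$ over $D$. Ties are broken by a fixed well-ordering of $D$ that starts with $f_0$.

A \emph{decision rule} $\sigma$ assigns a lottery over $D$ to each belief set. Since expected payoffs are linear, a lottery is identified with its mean in $\co D$. The rule is \emph{deterministic} if its values lie in $D$.

\begin{definition}
A decision rule $\sigma$ is \textbf{improving} if
\[
W(\sigma(\Q'),P)\ge W(\sigma(\Q),P)\qquad\text{whenever }P\in\Q'\subseteq\Q .
\]
Given a rule for each problem in a class, a revision from $\X$ to $\Q$ provides \textbf{objective improvement} in the class if $W(\sigma(\Q),P^*)\ge W(f_0,P^*)$ in every problem of the class, strictly in at least one.
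\end{definition}

\begin{definition}
The \textbf{regret} of $f\in\co D$ under $P$ is
\[
\Reg(f,P)=\max_{g\in D}W(g,P)-W(f,P).
\]
The \textbf{width} of a belief set is
\[
w(\Q)=\max_{f,g\in D}\ \max_{P,P'\in\Q}\ \bigl[W(f-g,P)-W(f-g,P')\bigr].
\]
\end{definition}

Call $f\in\co D$ \emph{undominated} on $\Q$ if for each $g\in D$ some $P'\in\Q$ has $W(g,P')\le W(f,P')$. The definition of width gives
\begin{equation}\label{eq:undominated}
\Reg(f,P)\le w(\Q)\qquad\text{for all }P\in\Q\text{, if $f$ is undominated on }\Q .
\end{equation}
The maxmin decision is undominated, as one sees by letting $P'$ minimize $W(g,\cdot)$ on $\Q$.

\section{Objective Improvements}\label{sec:results}

\subsection{Improvement Without Monotonicity}

\begin{theorem}\label{thm:main}
For every initial set, every decision problem $D$ of finite rank has a decision rule $\sigma$ with the following properties.
\begin{enumerate}[(i)]
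\item $\sigma(\X)$ is the benchmark. If $D$ is monotone, then $\sigma(\Q)=c(D,\Q)$ for all $\Q$.
\item $\sigma$ is improving.
\item For every belief set $\Q$ and every $P\in\Q$,
\[
\Reg(\sigma(\Q),P)\le 12\sqrt{k(D)}\;w(\Q).
\]
\end{enumerate}
Under these rules, a revision provides objective improvement in the class of all finite-rank problems if and only if it is a truth-accommodating refinement.
\end{theorem}

The truth need not be identified, and the revision need not depend on the problem. The rule also retains robustness. On $\Q$, its worst-case payoff is at least that of the benchmark by (ii), and at most $12\sqrt{k(D)}\,w(\Q)$ below the maxmin value by (iii).

The rule is explicit. Write $k=k(D)$. If $\log|D|\le d(D)$, let $K=D$ and let $\nu$ be counting measure. Otherwise let $K=\co D$ and let $\nu$ be $d(D)$-dimensional Lebesgue measure on $K$. Given $\Q$ with $w=w(\Q)>0$, the worst and best gains of $f\in K$ over the benchmark are
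\[
\theta(f)=\min_{P\in\Q}W(f-f_0,P),\qquad \bar\theta(f)=\max_{P\in\Q}W(f-f_0,P).
\]
For a temperature $T>0$, let $\pi_T$ be the probability on $K$ with $\nu$-density proportional to $e^{\theta/T}$. Set
\begin{equation}\label{eq:AG}
M=\max_K\theta,\qquad A_T=\int\theta\,d\pi_T,\qquad
G_T=T\log\frac{\int e^{\bar\theta/T}d\nu}{\int e^{\theta/T}d\nu}.
\end{equation}
Let $\av{\cdot}$ denote the average over $T$ uniform on $[w/\sqrt k,\,2w/\sqrt k]$, and define the \emph{target gain}
\begin{equation}\label{eq:z}
z=M-8\sqrt k\,w-3\sqrt k\,\av{G}.
\end{equation}

\begin{definition}\label{def:rule}
The \textbf{guarded logit rule} chooses $c(D,\Q)$ if $D$ is monotone or $w(\Q)=0$. Otherwise it chooses $f_0$ when $z\le0$. When $z>0$, it draws $T$ uniformly from $[w/\sqrt k,2w/\sqrt k]$. It then draws from $\pi_T$ with probability $z/A_T$ and chooses $f_0$ with the remaining probability.
\end{definition}

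To see the idea, note that a refinement shifts the logit lottery toward acts whose worst case has risen. This shift can hurt under some of the remaining DGPs. However, it also lowers the gap $G_T$ between the optimistic and the pessimistic evaluation of the problem, and the harm is controlled by that decline. By mixing with the benchmark, the rule holds back part of the available gain. It releases this reserve as the gap closes, fast enough to cover the harm.

\subsection{The Cost of Objective Improvement}

Compared with \eqref{eq:undominated}, Theorem \ref{thm:main} loses a factor of order $\sqrt k$. This loss is unavoidable, already when a platform decides which of its next $d$ users should see a film.

Let $S=\{-1,1\}$ and let $Y_1,\dots,Y_d$ be the next $d$ outcomes. In the initial set their mean vector ranges over $[-\frac12,\frac12]^d$, and all other experiments are fair coins. Let
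\[
D_d=\Bigl\{\sum_{i\in I}Y_i:\ I\subseteq\{1,\dots,d\}\Bigr\}.
\]
This problem has rank $d$ and $2^d$ acts.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $0<\varepsilon\le1/3$. For every improving rule $\sigma$ for $D_d$, there are a belief set $\Q$ generated by a subset of $\mathcal P$ and a DGP $P\in\Q$ such that
\[
w(\Q)\le\varepsilon\qquad\text{and}\qquad \Reg(\sigma(\Q),P)>\frac{\sqrt d}{20}\,\varepsilon .
\]
\end{theorem}

The rule may randomize, may be discontinuous, and need not start at the benchmark. Thus Theorem \ref{thm:main}(iii) is optimal up to a universal constant, both in the rank and in the number of acts.

Theorem \ref{thm:lower} also shows that the failure found by Cheng is not special to maxmin. By \eqref{eq:undominated}, for $d\ge400$ every improving rule for $D_d$ sometimes makes a dominated choice. Hence minimax regret is not improving in general, and neither is any rule that best responds to a belief selected from $\Q$.

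\subsection{Deterministic Decisions}

Without randomization the guarantee is still available, but it costs much more.

\begin{theorem}\label{thm:det}
Let $m\ge2$.
\begin{enumerate}[(i)]
\item For every initial set and every problem $D$ with $m$ acts, each belief set $\Q$ can be assigned a belief set $\widehat\Q\supseteq\Q$ so that $\sigma(\Q)=c(D,\widehat\Q)$ is improving and
\[
\Reg(\sigma(\Q),P)\le(m-1)\,w(\Q)\qquad\text{for all }P\in\Q .
\]
If $D$ is monotone, one can take $\widehat\Q=\Q$.
\item There are an initial set and a problem with $m$ acts in which no deterministic improving rule satisfies $\Reg(\sigma(\Q),P)\le\gamma\,w(\Q)$ for all $\Q$ and $P\in\Q$ with a constant $\gamma<m/2$.
\end{enumerate}
\end{theorem}

The enlarged set accommodates the truth whenever $\Q$ does. It is a convex subset of $\X$ and need not be generated by independent DGPs. Part (i) is consistent with Cheng's impossibility theorem, which requires one revised set to serve all problems.

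The list procedure behind part (i) also covers problems of infinite rank, though without a universal rate.

\begin{proposition}\label{prop:compact}
Every decision problem has a deterministic improving rule with $\sigma(\X)=f_0$ whose regret on $\Q$ tends to zero uniformly as $w(\Q)\to0$.
\end{proposition}

\section{Applications}\label{sec:app}

\subsection{Bounded Payoffs}

Suppose payoffs lie in $[0,1]$ and depend on a future variable with $n$ possible values. Let $\delta(\Q)$ be the total variation diameter of the set of laws of this variable under $\Q$.

\begin{corollary}\label{cor:tv}
In every such problem the guarded logit rule has regret at most $24\sqrt n\,\delta(\Q)$ on $\Q$. For each even $n$ there is such a problem in which every improving rule has regret above $\sqrt{n/2}\;\delta(\Q)/20$ at some point of some $\Q$.
\end{corollary}

\subsection{Accumulating Data}

Theorem \ref{thm:main} can be combined with any revision rule that accommodates the truth. Consider a nested version of Cheng's empirical distribution method. Let $\Phi_j$ be the empirical distribution of the first $j$ outcomes, and let $\bar P^j$ be the average of the first $j$ marginals of $P$. Fix $\alpha\in(0,1)$. For $0\le n\le N$, let $\Q_n$ be generated by the DGPs $P\in\mathcal P$ with
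\[
\|\bar P^j-\Phi_j\|_\infty\le\sqrt{\frac{\log(2|S|j(j+1)/\alpha)}{2j}}\qquad\text{for all }1\le j\le n .
\]
If there are none, put $\Q_n=\X$.

\begin{corollary}\label{cor:data}
For every $P^*\in\mathcal P$, with probability at least $1-\alpha$, the guarded logit rule satisfies
\[
W(f_0,P^*)\le W(\sigma(\Q_1),P^*)\le\dots\le W(\sigma(\Q_N),P^*)
\]
and $\Reg(\sigma(\Q_n),P^*)\le12\sqrt{k(D)}\,w(\Q_n)$ for all $n\le N$, simultaneously in all finite-rank problems.
\end{corollary}

\section{Related Literature}\label{sec:lit}

The closest work is \citet{cheng26} and its predecessor \citet{cheng22}. The environment, the objective criterion, and the treatment of monotone problems come from there. Lemma \ref{lem:monotone} and the separation step in the proof of Theorem \ref{thm:main} are Cheng's arguments, included for completeness. Letting the revised set depend on the problem, as in Theorem \ref{thm:det}, has a precedent in \citet{hk}, whose aim is dynamic consistency.

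Leaving a status quo only for an act that is better under every admissible belief is the inertia assumption of \citet{bewley}. It also underlies safe policy improvement \citep{petrik}. Protecting one fixed baseline has no cost in the present terms, because maximizing the worst-case gain over it yields an undominated act. The factor $\sqrt k$ comes from comparing all nested sets.

Other papers ask when more information helps under different criteria. \citet{rosenthal} ranks experiments by the maxmin value over their identified sets. \citet{whitmeyer} studies updating rules that respect the Blackwell order. \citet{bousquet} construct classifiers whose expected error is monotone in the size of an i.i.d.\ sample. The comparison here concerns true payoffs and holds for each realized pair of sets.

Several techniques are borrowed. Logit lotteries are the exponential weights of online learning \citep{fs}. Lemma \ref{lem:gibbs} is standard; see \citet{kv} for linear objectives. Charging changes of a decision to a decreasing measure of size is inspired by the use of mean width in nested convex body chasing \citep{bubeck}. The proof of Theorem \ref{thm:lower} smooths an arbitrary rule in the spirit of the averaging arguments of \citet{lind}, and integrates by parts as in the van Trees inequality. The proof of Theorem \ref{thm:det}(ii) uses the chains in the triangulation of \citet{kuhn}.

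\appendix
\numberwithin{equation}{section}
\section{Proofs of Results}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}[Cheng]\label{lem:monotone}
If $D$ is monotone, then $c(D,\cdot)$ is improving.
\end{lemma}

\begin{proof}
The choice $c(D,\Q)$ depends only on $a(\Q)=\min_{P\in\Q}W(g,P)$. Let $\Q'\subseteq\Q$, with choices $f'$ and $f$. If $a(\Q')=a(\Q)$, then $f'=f$. Otherwise $a(\Q')>a(\Q)$. The affine function $t\mapsto(\lambda_{f'}-\lambda_f)t+c_{f'}-c_f$ is nonpositive at $a(\Q)$ and nonnegative at $a(\Q')$. It is therefore nonnegative at $W(g,P)\ge a(\Q')$ for each $P\in\Q'$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $\theta:K\to\R$ be any function if $\nu$ is counting measure, and any continuous concave function otherwise. Then $M-A_T\le kT$.
\end{lemma}

\begin{proof}
Under counting measure, $A_T=T\log\sum_fe^{\theta(f)/T}-TH(\pi_T)$, where $H$ is Shannon entropy. Hence $A_T\ge M-T\log|D|$.

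In the other case write $d=d(D)$ and place the origin at a maximizer of $\theta$. The function $\psi=(M-\theta)/T$ is convex and $\psi(0)=0$. Put $Z(\lambda)=\int_Ke^{-\lambda\psi}d\nu$. For $\lambda\ge1$ we have $K/\lambda\subseteq K$ and $\lambda\psi(y/\lambda)\le\psi(y)$, so $Z(\lambda)\ge\lambda^{-d}Z(1)$. Taking the right derivative of $\log Z$ at $1$ gives $\int\psi\,d\pi_T\le d$.
\end{proof}

Let $\sigma$ be the guarded logit rule. For monotone $D$, properties (i)--(iii) follow from Lemma \ref{lem:monotone} and \eqref{eq:undominated}. In Steps 1--4, $D$ is not monotone.

\medskip\noindent\textbf{Step 1: Feasibility, regret, and the benchmark.}
If $w(\Q)=0$, the rule has zero regret on $\Q$ by \eqref{eq:undominated}. Suppose $w=w(\Q)>0$. On $K$ we have $0\le\bar\theta-\theta\le w$, so $0\le G_T\le w$. For $T\le2w/\sqrt k$, Lemma \ref{lem:gibbs} and \eqref{eq:z} give
\begin{equation}\label{eq:A}
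A_T\ge M-2\sqrt k\,w\ge z+6\sqrt k\,w .
\end{equation}
Thus $z/A_T\in(0,1)$ when $z>0$, and the rule is well defined.

Fix $P\in\Q$. Put $\xi(f)=W(f-f_0,P)$ and $B_T=\int(\xi-\theta)\,d\pi_T\in[0,w]$. The gain of the rule over the benchmark is
\begin{equation}\label{eq:gain}
\Gamma=W(\sigma(\Q)-f_0,P)=
\begin{cases}
0,&z\le0,\\
z\,\bigl(1+\av{B/A}\bigr),&z>0.
\end{cases}
\end{equation}
In particular $\Gamma\ge\max\{z,0\}$. Every act in $D$ gains at most $M+w$, and $z\ge M-11\sqrt k\,w$. The regret is therefore at most $(1+11\sqrt k)w$, which proves (iii).

For $\Q=\X$, applying \eqref{eq:undominated} to $f_0$ gives $M\le w$. So $z<0$ and $\sigma(\X)=f_0$. If $w(\X)=0$, then $\sigma(\X)=c(D,\X)=f_0$ directly. This proves (i).

\medskip\noindent\textbf{Step 2: Interpolating between nested sets.}
Let $P\in\Q'\subseteq\Q$. If $w(\Q')=0$, then $\sigma(\Q')$ is optimal under $P$ and the inequality in (ii) holds. Assume $w(\Q')>0$.

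For $s\in[0,1]$, let $(\theta_s,\bar\theta_s,w_s)$ interpolate linearly between the triple of $\Q$ at $s=0$ and that of $\Q'$ at $s=1$. With dots denoting derivatives in $s$,
\[
\rho:=\dot\theta_s\ge0,\qquad \dot{\bar\theta}_s\le0,\qquad \dot w_s\le0,\qquad
\theta_s\le\xi\le\bar\theta_s\le\theta_s+w_s .
\]
When $K=\co D$, each $\theta_s$ is continuous and concave. Define $M,\pi_T,A_T,G_T,B_T,z,\Gamma$ and $\av{\cdot}$ from the interpolated triple by the same formulas as before. Lemma \ref{lem:gibbs}, inequality \eqref{eq:A}, and the bounds $B_T,G_T\in[0,w]$ hold for every $s$. I now suppress $s$ and $T$.

Write $\E$ for expectation under $\pi_T$ and put $J=\E\rho\ge0$. If $\varphi$ is a bounded function on $K$ that is affine in $s$, differentiation at fixed $T$ gives
\[
\partial_s\E\varphi=\E\dot\varphi+\frac1T\,\E[(\varphi-\E\varphi)\rho].
\]
We have $\theta-A\le kT$ by Lemma \ref{lem:gibbs}. Also $\xi-\theta-B\ge-w$ and $w/T\le\sqrt k$. Since $k\ge1$,
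\begin{align}
\partial_sA&=J+\tfrac1T\E[(\theta-A)\rho]\le(1+k)J\le2kJ,\label{eq:dA}\\
\partial_sB&=-J+\tfrac1T\E[(\xi-\theta-B)\rho]\ge-(1+\sqrt k)J\ge-2\sqrt k\,J.\label{eq:dB}
\end{align}
The numerator in the definition of $G$ is nonincreasing in $s$, and $\partial_s\bigl(T\log\int e^{\theta/T}d\nu\bigr)=J$. Hence
\begin{equation}\label{eq:dG}
\partial_sG\le-J .
\end{equation}

The range of temperatures also moves with $s$. Let $t=w/\sqrt k$. For a continuously differentiable $F(s,T)$,
\[
\frac{d}{ds}\av F=\av{\partial_sF}+\frac{\dot w}{w}\bigl(2F(s,2t)-F(s,t)-\av F\bigr).
\]
Consequently, if $0\le F(s,\cdot)\le C$ on $[t,2t]$, then
\begin{equation}\label{eq:avg}
\Bigl|\frac{d}{ds}\av F-\av{\partial_sF}\Bigr|\le\frac{2C|\dot w|}{w}.
\end{equation}

\medskip\noindent\textbf{Step 3: The target gain rises.}
The function $M$ is Lipschitz and nondecreasing in $s$, so $z$ is Lipschitz. By \eqref{eq:dG} and \eqref{eq:avg} with $C=w$, we have $\frac d{ds}\av G\le-\av J+2|\dot w|$. Almost everywhere, therefore,
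\begin{equation}\label{eq:dz}
\dot z\ge8\sqrt k\,|\dot w|+3\sqrt k\bigl(\av J-2|\dot w|\bigr)=2\sqrt k\,|\dot w|+3\sqrt k\,\av J\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 4: The true gain rises.}
If $z\le0$ at $s=0$, then $\Gamma(0)=0\le\Gamma(1)$. Otherwise $z>0$ on $[0,1]$ by Step 3, and $\Gamma$ is Lipschitz. Inequality \eqref{eq:A} gives $0<z/A\le1$ and $0\le B/A\le1/(6\sqrt k)$. By \eqref{eq:dA} and \eqref{eq:dB},
\[
z\,\partial_s\Bigl(\frac BA\Bigr)=\frac zA\Bigl(\partial_sB-\frac BA\,\partial_sA\Bigr)
\ge-\Bigl(2\sqrt k+\frac{2k}{6\sqrt k}\Bigr)J=-\frac73\sqrt k\,J .
\]
Since also $B/A\le w/z$, inequality \eqref{eq:avg} with $C=w/z$ yields
\[
z\,\frac d{ds}\av{B/A}\ge-\frac73\sqrt k\,\av J-2|\dot w| .
\]
Combining this with \eqref{eq:gain} and \eqref{eq:dz}, almost everywhere
\[
\dot\Gamma=\dot z\bigl(1+\av{B/A}\bigr)+z\,\frac d{ds}\av{B/A}
\ge2(\sqrt k-1)|\dot w|+\frac23\sqrt k\,\av J\ge0 .
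\]
Thus $\Gamma(1)\ge\Gamma(0)$, which is (ii).

\medskip\noindent\textbf{Step 5: The equivalence.}
For any $P\in\X\setminus\Q$, strong separation gives an act $f$ with
\[
W(f,P)<0<\min_{P'\in\Q}W(f,P').
\]
The problem $\{f,0\}$ is monotone, its benchmark is $0$, and $\sigma(\Q)=f$.

If $P^*\notin\Q$, taking $P=P^*$ produces a strict loss. If $\Q=\X$, no problem has a strict gain. If $P^*\in\Q\ne\X$, then (i) and (ii) give a weak gain in every finite-rank problem, and any $P\in\X\setminus\Q$ produces a problem with a strict gain. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Under the mean vector $y$, a lottery over $D_d$ pays $a\cdot y$, where $a\in[0,1]^d$ lists the inclusion probabilities. The optimal payoff is $V(y)=\sum_i\max\{y_i,0\}$.

Let $U=\{-d^{-1/2},d^{-1/2}\}^d$, a finite set of Euclidean unit vectors. For $h\in\R^U$ put
\[
Z(h)=\bigl\{y\in[-\tfrac12,\tfrac12]^d:\ u\cdot y\le h_u\text{ for all }u\in U\bigr\}.
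\]
Let $H$ be the set of $h$ for which $Z(h)$ has nonempty interior. It is open and closed under increasing any coordinate. For $h\in H$, let $\Q(h)$ be generated by the DGPs with mean vector in $Z(h)$. Its width is the $\ell_1$ diameter of $Z(h)$. Let $a(h)$ be the inclusion probabilities of $\sigma(\Q(h))$. Since $\sigma$ is improving,
\begin{equation}\label{eq:mono}
a(h')\cdot y\le a(h)\cdot y\qquad\text{whenever }h'\ge h\text{ and }y\in Z(h).
\end{equation}
Let $\beta$ be the supremum of $V(y)-a(h)\cdot y$ over $y\in Z(h)$ and $h\in H$ with $w(\Q(h))\le\varepsilon$. It suffices to show that $\beta\ge\sqrt d\,\varepsilon/(8\sqrt6)$, because $8\sqrt6<20$.

\medskip\noindent\textbf{Step 1: Smoothing the rule.}
A coordinatewise monotone real function on a Euclidean space is continuous almost everywhere \citep{lavric}, hence Lebesgue measurable. The same holds on a closed box, by composing with the coordinatewise projection onto it. Around any point of $H$ there is a box on which all the sets $Z(h)$ contain the same $d$ linearly independent vectors. By \eqref{eq:mono}, $a$ is measurable on this box. So $a$ is measurable on $H$.

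Choose $r_0,\eta>0$ with $r_0+\eta=\varepsilon/(2\sqrt d)$. Let $\zeta$ be a smooth probability density supported in $[0,\eta]^U$, and put $\bar a(h)=\int a(h+v)\zeta(v)\,dv$. This function is smooth on $H$. Since $Z(h)\subseteq Z(h+v)$ for $v\ge0$, it inherits \eqref{eq:mono}. Writing $\partial_u$ for $\partial/\partial h_u$, we obtain
\begin{equation}\label{eq:local}
y\cdot\partial_u\bar a(h)\le0\qquad\text{for all }u\in U,\ y\in Z(h).
\end{equation}

\medskip\noindent\textbf{Step 2: A differential inequality.}
Put $L=r_0\sqrt{(d+2)/2}$. For $\|x\|_2\le L$ and $0<r\le r_0$, define
\[
h(x,r)_u=u\cdot x+r,\qquad b(x,r)=\bar a(h(x,r)),\qquad R(x,r)=V(x)-x\cdot b(x,r).
\]
We have $L+r_0/\sqrt d\le(\sqrt{3/2}+1)\varepsilon/2<1/2$. Hence $Z(h(x,r))$ contains $x$ in its interior and contains $x+ru$ for every $u\in U$.

For $v\in[0,\eta]^U$, the set $Z(h(x,r)+v)$ contains $x$ and lies in the $\ell_1$ ball of radius $\sqrt d\,(r+\eta)\le\varepsilon/2$ around $x$. Averaging over $v$ gives
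\begin{equation}\label{eq:Rbound}
0\le R(x,r)\le\beta .
\end{equation}

By the chain rule, $\partial_rb=\sum_u\partial_u\bar a$ and $\operatorname{div}_xb=\sum_uu\cdot\partial_u\bar a$. Apply \eqref{eq:local} to each $u$ with $y=x+ru$ and sum over $u$. This gives $x\cdot\partial_rb+r\operatorname{div}_xb\le0$, that is,
\begin{equation}\label{eq:pde}
\partial_rR\ge r\operatorname{div}_xb .
\end{equation}

\medskip\noindent\textbf{Step 3: Integration.}
Let $\E$ now denote expectation for $x$ uniform on the Euclidean ball of radius $L$. The weight
\[
\chi(x)=\frac{d+2}{2}\Bigl(1-\frac{\|x\|_2^2}{L^2}\Bigr)
\]
is nonnegative on the ball, vanishes on its boundary, and has $\E\chi=1$. Also $\nabla\chi=-2x/r_0^2$. By \eqref{eq:pde}, the divergence theorem, and \eqref{eq:Rbound},
\[
\frac d{dr}\E[\chi R]\ge r\,\E[\chi\operatorname{div}_xb]=\frac{2r}{r_0^2}\,\E[x\cdot b]\ge\frac{2r}{r_0^2}\,(\E V-\beta).
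\]
The function $\E[\chi R]$ takes values in $[0,\beta]$. Integrating over $r\in(0,r_0]$ therefore gives $\beta\ge\E V-\beta$.

The moments of the uniform distribution on the ball are
\[
\E x_1^2=\frac{L^2}{d+2}=\frac{r_0^2}{2},\qquad
\E x_1^4=\frac{3L^4}{(d+2)(d+4)}\le3(\E x_1^2)^2 .
\]
H\"older's inequality gives $\E|x_1|\ge(\E x_1^2)^{3/2}/(\E x_1^4)^{1/2}\ge r_0/\sqrt6$. Hence
\[
\beta\ge\frac{\E V}2=\frac d4\,\E|x_1|\ge\frac{d\,r_0}{4\sqrt6}.
\]
The number $\beta$ does not depend on $\eta$. Letting $\eta\to0$ gives $\beta\ge\sqrt d\,\varepsilon/(8\sqrt6)$. \qed

\subsection{Proof of Theorem \ref{thm:det}}

Given a list of acts $f_0,f_1,\dots$ in $D$ that starts with the benchmark, call $f_j$ \emph{eligible} at $\Q$ if $W(f_j,P)>W(f_i,P)$ for all $i<j$ and all $P\in\Q$. The benchmark is always eligible.

\begin{lemma}\label{lem:list}
An act eligible at $\Q$ is eligible at every $\Q'\subseteq\Q$. If $f_j$ is the last act eligible at $\Q$, then for every index $n$ and every $P\in\Q$,
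\[
\max_{i\le n}W(f_i,P)\le W(f_j,P)+n\,w(\Q).
\]
For a finite list, choosing the last eligible act is an improving rule.
\end{lemma}

\begin{proof}
The first claim is immediate. It implies the last, since the choice at $\Q'$ is either the choice at $\Q$ or a later act that beats it on $\Q'$.

For the inequality, note that $\max_{i\le j}W(f_i,P)=W(f_j,P)$. If $l>j$, then $W(f_l-f_i,P')\le0$ for some $i<l$ and $P'\in\Q$. So $W(f_l,P)\le W(f_i,P)+w(\Q)$. Each further act thus raises the running maximum by at most $w(\Q)$.
\end{proof}

\noindent\textbf{Part (i).}
The monotone case follows from Lemma \ref{lem:monotone} and \eqref{eq:undominated}. In general, let $u(\mathcal R)$ be the maxmin value on a belief set $\mathcal R$. For each act $f$ that equals $c(D,\mathcal R)$ for some $\mathcal R$, put
\[
v(f)=\inf\{u(\mathcal R):\ c(D,\mathcal R)=f\}.
\]
Then $v(f)\ge u(\X)=v(f_0)$. List these acts in nondecreasing order of $v$, starting with $f_0$, and let $\sigma$ choose the last eligible act. Singletons are belief sets, so the list contains an optimal act for each $P\in\X$. By Lemma \ref{lem:list}, $\sigma$ is improving and has regret at most $(m-1)w(\Q)$.

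It remains to find $\widehat\Q$. Let $\sigma(\Q)=f_j$. If $j=0$, take $\widehat\Q=\X$. Otherwise let $P$ minimize $W(f_j,\cdot)$ on $\Q$, and put
\[
b=W(f_j,P),\qquad a=\max_{i<j}W(f_i,P).
\]
Then $u(\X)\le a<b$. I claim that $v(f_j)<b$.

The belief sets $\mathcal R_t=(1-t)P+t\X$, $t\in[0,1]$, all contain $P$. The value $u(\mathcal R_t)$ is continuous in $t$, is at least $b$ at $t=0$, and is at most $a$ at $t=1$. Choose $t$ with $a<u(\mathcal R_t)<b$ and let $f=c(D,\mathcal R_t)$. Since $W(f,P)\ge u(\mathcal R_t)>a$, the act $f$ does not precede $f_j$ in the list. Hence $v(f_j)\le v(f)\le u(\mathcal R_t)<b$, as claimed.

So there is a belief set $\mathcal R$ with $c(D,\mathcal R)=f_j$ and $u(\mathcal R)<b$. Let $\widehat\Q$ be the closed convex hull of $\mathcal R\cup\Q$. Passing from $\mathcal R$ to $\widehat\Q$ leaves the worst case of $f_j$ unchanged and raises the worst case of no act. The maxmin acts on $\widehat\Q$ thus include $f_j$ and are all maxmin on $\mathcal R$. The fixed tie-breaking order gives $c(D,\widehat\Q)=f_j$.

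\medskip\noindent\textbf{Part (ii).}
Let $S=\{1,\dots,m\}$ and let $\Delta$ be the probability simplex on $S$, with vertices $e_i$. In the initial set, the next outcome equals $i$ with probability $1/(2m)+q_i/2$, where $q\in\Delta$. All other experiments are uniform. Act $i$ pays $2$ if the next outcome is $i$ and $0$ otherwise, so its expected payoff is $1/m+q_i$.

For $l\in\R^m_+$ with $\|l\|_1<1$, the set $\Q(l)=\{q\in\Delta:q\ge l\}$ has width $2(1-\|l\|_1)$. Suppose a deterministic improving rule has regret at most $\gamma\,w$. Fix $\varepsilon\in(0,1/2)$ with $4\gamma\varepsilon<1/m$, and let $0<\eta<\varepsilon/(m+1)$. For $x\in\Delta$ and $t\in[0,1)$ define
\[
l_i(x,t)=\eta\bigl\lfloor(1-\varepsilon)x_i/\eta+t\bigr\rfloor .
\]
Then $1-\|l(x,t)\|_1$ lies within $m\eta$ of $\varepsilon$, so it is positive and $\Q(l(x,t))$ has width below $4\varepsilon$.

Let $\varphi_i(x)$ be the Lebesgue measure of the set of $t$ for which the rule chooses $i$ at $\Q(l(x,t))$. The step functions $l(x,\cdot)$ and $l(x',\cdot)$ differ on a set of measure at most $\|x-x'\|_1/\eta$, so $\varphi_i$ is continuous. If $x_i=0$, then $\Q(l(x,t))$ contains a point with $q_i=0$. At that point act $i$ has regret at least $1/m>4\gamma\varepsilon$. Hence $\varphi_i(x)=0$.

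The Knaster--Kuratowski--Mazurkiewicz lemma states that closed sets $C_1,\dots,C_m\subseteq\Delta$ have a common point if each face $\co\{e_i:i\in I\}$ is covered by $\bigcup_{i\in I}C_i$. The sets $C_i=\{\varphi_i\ge1/m\}$ satisfy this condition. At a common point $x$, there are $t_1<\dots<t_m$ at which the rule chooses distinct acts $i_1,\dots,i_m$. Put $l^j=l(x,t_j)$ and $\varepsilon_j=1-\|l^j\|_1$. The sets $\Q(l^j)$ decrease in $j$, and $0\le l^j_i-l^1_i\le\eta$ for all $i$ and $j$.

For $j\ge2$, apply the improving property to $\Q(l^j)\subseteq\Q(l^{j-1})$ at the point $l^j+\varepsilon_je_{i_{j-1}}$. It gives $l^j_{i_j}\ge l^j_{i_{j-1}}+\varepsilon_j$, and hence
\[
l^1_{i_j}-l^1_{i_{j-1}}\ge\varepsilon-(m+1)\eta .
\]
Sum over $j$. At the point $l^1+\varepsilon_1e_{i_m}\in\Q(l^1)$, act $i_1$ has regret at least $m(\varepsilon-(m+1)\eta)$. The width of $\Q(l^1)$ is at most $2(\varepsilon+m\eta)$. Letting $\eta\to0$ gives $\gamma\ge m/2$. \qed

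\subsection{Proof of Proposition \ref{prop:compact}}

Take a dense sequence $f_0,f_1,\dots$ in $D$ that starts with the benchmark. If finitely many acts are eligible at $\Q$, choose the last. Otherwise choose a limit point of the eligible subsequence. Such a limit point is weakly better than every $f_i$ on $\Q$, so it is optimal throughout $\Q$.

Let $\Q'\subseteq\Q$. If infinitely many acts are eligible at $\Q'$, the choice there is optimal. Otherwise finitely many are eligible at both sets, and the argument of Lemma \ref{lem:list} applies. So the rule is improving. It chooses $f_0$ at $\X$ because $f_0$ is undominated there.

Let $\varepsilon_n=\max_{f\in D}\min_{i\le n}\|f-f_i\|_\infty$, which tends to zero by compactness. By Lemma \ref{lem:list}, the regret on $\Q$ is at most $\inf_n\{\varepsilon_n+n\,w(\Q)\}$. This tends to zero with $w(\Q)$. \qed

\subsection{Proofs of Corollaries \ref{cor:tv} and \ref{cor:data}}

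\begin{proof}[Proof of Corollary \ref{cor:tv}]
The rank is at most $n$. Differences of acts take values in $[-1,1]$, so $w(\Q)\le2\delta(\Q)$. Theorem \ref{thm:main} gives the upper bound.

For the lower bound let $n=2d$. Let the next experiment have outcomes $(i,\pm)$ with probabilities $(1\pm y_i)/(2d)$, where $y\in[-\frac12,\frac12]^d$. For $I\subseteq\{1,\dots,d\}$, consider the act that pays $1$ at $(i,+)$ and $0$ at $(i,-)$ for $i\in I$, and $1/2$ elsewhere. Its expected payoff is $\frac12+\frac1{2d}\sum_{i\in I}y_i$. The total variation distance between the laws for $y$ and $y'$ is $\|y-y'\|_1/(2d)$. Regret and diameter are thus the regret and width in the proof of Theorem \ref{thm:lower}, each divided by $2d$. That proof gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:data}]
By Hoeffding's inequality, an average of $j$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2jt^2}$. A union bound over outcomes shows that $P^*$ violates the $j$th constraint with probability at most $\alpha/(j(j+1))$. These bounds sum to at most $\alpha$. Outside the union of these events, $P^*\in\Q_N\subseteq\dots\subseteq\Q_0=\X$. This event does not depend on $D$, and Theorem \ref{thm:main} applies on it.
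\end{proof}

\end{document}
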